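\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Suc}{Suc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Dlog}{\mathrm{D}\log}
\newcommand{\ketbra}[1]{|#1\rangle\langle #1|}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem*{ques}{Question}
\theoremstyle{definition}
\newtheorem{defn}[theo]{Definition}
\theoremstyle{remark}
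\newtheorem{remark}[theo]{Remark}

\begin{document}

\title[A Quantum Gumbel-Max Theorem]{A Quantum Gumbel-Max Theorem\\
via a Multi-Hypothesis Layer Cake Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the Holevo information $\chi$ of a finite ensemble of
finite-dimensional states is the value of a single-copy guessing game, up to a
universal additive constant. The guesser learns independent Fr\'echet rewards,
one per hypothesis, and then measures. With classical side information, the
expected gain is exactly the mutual information. With quantum side information,
we prove that it lies between $\chi-0.727$ and $\chi+\gamma-\log(\pi/2)$ nats,
where $\gamma$ is Euler's constant. The second constant is optimal; the best
value of the first remains open. Consequently, one use of a classical-quantum
channel supports an infinite codebook and a single decoder whose success
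probabilities satisfy $\sum_k P_k/k\ge\chi-1.73$.

The proof rests on an operator layer cake theorem for any number of hypotheses.
Beyond two hypotheses, no fixed law of random priors makes the integral
pretty-good measurement an average of minimum-error measurements. We show that
its elements are instead Fourier coefficients of one Holevo--Helstrom observable
with Cauchy weights, whose mean error determines the conditional von Neumann
entropy exactly.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

The Gumbel-max trick turns sampling into maximization \cite{Yel77}. Let $E_x$,
$x\in\X$, be independent exponential variables of mean one. We call
$w_x=1/E_x$ \emph{Fr\'echet weights}; their logarithms are Gumbel variables.
For nonnegative numbers $a_x$ with sum $a>0$,
\begin{align}
\Pr\Big[w_xa_x=\max_{x'}w_{x'}a_{x'}\Big]&=\frac{a_x}{a},\label{eq:gumbel1}\\
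\E\Big[\sum_xw_xa_x-\max_xw_xa_x\Big]&=a\log a-\sum_xa_x\log a_x.\label{eq:gumbel2}
\end{align}
Take $a_x=p_{\X\mathsf Y}(x,y)$. The first identity says that the stochastic
likelihood decoder is the optimal decoder for a randomly perturbed prior. The
second, summed over $y$, says that $H(\X\mid\mathsf Y)$ is the mean minimum
error of the perturbed problem. The same construction underlies the Poisson
functional representation \cite{LE18} and the Poisson matching lemma
\cite{LA21} of one-shot information theory.

For quantum hypotheses $A_x=p_\X(x)\rho_\B^x$ with sum $S$, one counterpart of
$a_x/a$ is the \emph{integral pretty-good measurement} (PGM)
$\{\Dlog[S](A_x)\}_x$, studied by Beigi and Tomamichel \cite{BT24}. Cheng and
Liu \cite{CL25} proved that, for two hypotheses, it is the Holevo--Helstrom
measurement with a uniformly random prior. This was their route to the
Burnashev--Holevo conjecture. Since $w_1/(w_1+w_2)$ is uniform, their theorem
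is precisely \eqref{eq:gumbel1} for two quantum hypotheses. In the same way,
Frenkel's integral formula \cite{Fre23,HT24} gives \eqref{eq:gumbel2} for two
quantum hypotheses. The two results are now known to be equivalent
\cite{CGLL25}; see also \cite{LHC25,YG26}. Read in this way, they raise a
question that we have not found in the literature.

\smallskip
\noindent\fbox{\begin{minipage}{0.98\textwidth}
\begin{ques}
What remains of the Gumbel-max trick for more than two quantum hypotheses? In
particular, does the minimum error under Fr\'echet weights determine the
conditional entropy $H(\X\mid\B)_\rho$?
\end{ques}
\end{minipage}}
\smallskip

The question is of interest for two reasons.
\begin{enumerate}[(I)]
\item The guessing probability is the operational content of the min-entropy
\cite{KRS09}. A positive answer recovers the von Neumann entropy from guessing
probabilities on one copy, with neither smoothing nor regularization.
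\item The ordered Fr\'echet weights behave like $1,\frac12,\frac13,\dots$. The
question therefore asks whether one decoder can serve message sets of all sizes
at bounded total cost.
\end{enumerate}
Frenkel's formula does write each $D(\rho^x_\B\Vert\rho_\B)$ in terms of binary
tests. These tests depend on $x$, however, and do not form a measurement.
Combining them meets three obstacles.
\begin{enumerate}[(i)]
\item Fr\'echet weights have infinite mean. The usual step of replacing the
competing hypotheses by their expectation \cite{Che23} is unavailable.
\item The known reductions of multiple to binary testing \cite{CL26,LL26} lose
a constant factor in the error. Here this would be a constant factor in the
entropy, which is an unbounded additive loss.
\item Holevo--Helstrom tests at different thresholds are not nested.
\end{enumerate}

\medskip
We answer the question as follows. Identity \eqref{eq:gumbel1} has no literal
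extension (Proposition~\ref{prop:nogo}). Identity \eqref{eq:gumbel2} survives
up to universal additive constants: every finite ensemble of
finite-dimensional states satisfies
\begin{equation}\label{eq:main-intro}
-\Big(\gamma-\log\frac\pi2\Big)\;\le\;
\E\,\Err\big((w_xA_x)_x\big)-H(\X\mid\B)_\rho\;<\;0.727,
\end{equation}
where $\Err$ is the minimum weighted error (Theorem~\ref{theo:gumbel}). Both
signs occur, and the constant $\gamma-\log\frac\pi2=0.1256\ldots$ cannot be
improved. We deduce a one-shot coding theorem stated in the Holevo information
itself (Theorem~\ref{theo:coding}). Table~\ref{table} compares these results
with earlier ones.

The main idea is to exchange max-stability, which fails for operators, for the
sum-stability of the Cauchy law, which holds for operators. The latter fact is
the mechanism of Lloyd's model in solid-state physics \cite{Llo69}. It leads to
a \emph{multi-hypothesis layer cake theorem} (Theorem~\ref{theo:cake}): for
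independent standard Cauchy variables $g_x$ and $G=\sum_xg_xA_x$,
\[
\Dlog[S](A_x)=\pi\,\E\Big[\frac{g_x}{1+g_x^2}\sgn G\Big],\qquad
H(\X\mid\B)_\rho=\frac\pi2\,\E\Big[\sum_x|g_x|\Tr A_x-\|G\|_1\Big].
\]
One binary observable, $\sgn G$, thus serves all hypotheses. We turn it into a
decoder by Fourier sampling, as in the quantum Goldreich--Levin theorem
\cite{AC02}. A trace inequality (Proposition~\ref{prop:nested}) takes the place
of nestedness in the analysis.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
&Hypotheses&Weights&Decision&Entropy obtained\\
\midrule
Identity \eqref{eq:gumbel2}&many, commuting&Fr\'echet&hypothesis&exactly\\
\cite{Fre23,CL25}&two, quantum&Fr\'echet&hypothesis&exactly\\
Theorem~\ref{theo:cake}&many, quantum&Cauchy&one bit&exactly\\
Theorem~\ref{theo:cauchy}&many, quantum&half-Cauchy&hypothesis&within a factor $2$\\
Theorem~\ref{theo:gumbel}&many, quantum&Fr\'echet&hypothesis&within $0.727$ nats\\
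\bottomrule
\end{tabular}
\smallskip
\caption{The conditional entropy as a mean minimum error under random weights.}
\label{table}
\end{table}

Section~\ref{sec:cake} develops the layer cake theorem and the decoder.
Section~\ref{sec:gumbel} proves \eqref{eq:main-intro} and the optimality of its
left side. Section~\ref{sec:coding} treats channel coding, and
Section~\ref{sec:conclusions} concludes. The appendices contain the Cauchy
averaging lemma and some scalar integrals.

\subsection{Notation}

Hilbert spaces are finite-dimensional, alphabets are finite, and logarithms are
natural. For self-adjoint $X$, we write $X_\pm$ for its positive and negative
parts and $\{X>0\}$ for the support projection of $X_+$. We put
$\{A>B\}=\{A-B>0\}$. The derivative of the logarithm at $S$ in the direction
$A$ is $\Dlog[S](A)$.

Let $\bA=(A_x)_{x\in\X}$ be a family of positive semidefinite operators. We
work on the support of $S=\sum_xA_x$, so that $S>0$. We write
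$w\bA=(w_xA_x)_x$ and
\[
\Suc(\bA)=\max_{\Lambda}\sum_x\Tr[A_x\Lambda_x],\qquad
\Err(\bA)=\Tr S-\Suc(\bA),
\]
where $\Lambda_x\ge0$ and $\sum_x\Lambda_x\le\I$. The maximum is attained by a
measurement with $\sum_x\Lambda_x=\I$. By duality \cite{YKL75},
$\Suc(\bA)=\min\{\Tr Y:Y\ge A_x\ \forall x\}$. A feasible $Y$ and a measurement
$\Lambda$ are both optimal if and only if $(Y-A_x)\Lambda_x=0$ for all $x$.
Finally,
\[
H(\bA)=\Tr[S\log S]-\sum_x\Tr[A_x\log A_x].
\]
This is homogeneous of degree one, and it equals $H(\X\mid\B)_\rho$ when
$A_x=p_\X(x)\rho_\B^x$. The Holevo information is
$I(\X:\B)_\rho=H(\X)-H(\X\mid\B)_\rho$. Two constants recur:
\[
\delta=\gamma-\log\frac\pi2=0.12563\ldots,\qquad
\kappa=\frac{7\zeta(3)}{\pi^2}=0.85255\ldots.
\]

\section{Multiple Hypothesis Testing and the Layer Cake}\label{sec:cake}

We start from the extremal decomposition of Cheng and Liu
\cite[Theorem 2.2]{CL25}. After a change of variable, it states that
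\begin{equation}\label{eq:CL}
\Dlog[A+B](A)=\int_0^\infty\{A>uB\}\frac{\dd u}{(1+u)^2}
\qquad\text{for }A,B\ge0,\ A+B>0.
\end{equation}
Its most direct generalization is false.

\begin{prop}[No extremal decomposition beyond two hypotheses]\label{prop:nogo}
Let $|\X|\ge3$. There is no random vector $w\in(0,\infty)^\X$ such that, for
every family $\bA$, the integral PGM is the expectation of a minimum-error
measurement for $w\bA$.
\end{prop}
\begin{proof}
Let $\psi_1,\psi_2,\psi_3$ be the trine vectors of a qubit. Put
$A_x=\frac23\ketbra{\psi_x}$ for $x\le3$ and $A_x=0$ otherwise. Then $S=\I$, so
the integral PGM is $(A_x)_x$. If it equals $\E\Lambda(w)$, then almost surely
each $\Lambda_x(w)$ is a multiple of $A_x$. Linear independence of
$A_1,A_2,A_3$ forces $\Lambda_x(w)=A_x$. The optimality conditions give
$Y\psi_x=\frac23w_x\psi_x$ for a self-adjoint $Y$. The trine vectors are
pairwise non-orthogonal, so $w_1=w_2=w_3$ almost surely. For the scalar family
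$(\frac23,\frac13,0,\dots)$, the optimal decision is then always $x=1$. The
integral PGM makes this decision with probability $\frac23$ only.
\end{proof}

The correct extension uses signed weights. Let $g,g',g_x$ be independent
standard Cauchy variables, and put $G=\sum_xg_xA_x$. The observable $\sgn G$ is
the Holevo--Helstrom measurement for deciding the sign of $g_x$, when
hypothesis $x$ has weight $|g_x|$. Its error is
$\frac12(\sum_x|g_x|\Tr A_x-\|G\|_1)$.

\begin{theo}[Multi-hypothesis layer cake representation]\label{theo:cake}
For every family $\bA$ and every $x\in\X$,
\begin{align}
\Dlog[S](A_x)&=\pi\,\E\Big[\frac{g_x}{1+g_x^2}\sgn G\Big],\label{eq:cake1}\\
\log S-\log A_x&=\pi\,\E\big[|g_x|\,\{-g_xG>0\}\big]\qquad\text{if }A_x>0,
\label{eq:cake2}\\
H(\bA)&=\frac\pi2\,\E\Big[\sum_{y}|g_y|\Tr A_y-\|G\|_1\Big].\label{eq:cake3}
\end{align}
\end{theo}

\begin{remark}
Write $g_x=\tan(\theta_x/2)$ with $\theta_x$ uniform on the circle. The right
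side of \eqref{eq:cake1} becomes $\frac\pi2\E[\sin\theta_x\sgn G]$, a
first-order Fourier coefficient. Subtracting \eqref{eq:cake3} from its scalar
case gives
\[
I(\X:\B)_\rho=\frac\pi2\,\E\big[\|G\|_1-|\Tr G|\big].
\]
In words, suppose Bob may accept or decline a gamble that pays $g_x$ when the
true hypothesis is $x$. One copy of $\B$ is then worth exactly
$I(\X:\B)_\rho/\pi$ to him.
\end{remark}

\begin{proof}
Put $B_x=S-A_x$ and $P_x(u)=\{A_x>uB_x\}$. The polynomials $\det G$ and
$\det(A_x-uB_x)$ do not vanish identically, because $S>0$. Hence $G$ is
invertible almost surely, and $A_x-uB_x$ is invertible for all but finitely
many $u$.

Fix $r>0$. Lemma~\ref{lemm:Lloyd} below gives
$\E[\sgn G\mid g_x=r]=\E\sgn(rA_x+gB_x)$. The last sign equals $\I$ when $g>0$.
It equals $2P_x(|g|/r)-\I$ almost surely when $g<0$. By symmetry,
\begin{equation}\label{eq:K}
\E[\sgn G\mid g_x]=\sgn(g_x)\,K_x(|g_x|),\qquad K_x(r):=\E\,P_x(|g|/r).
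\end{equation}
The pair $(r,u)=(|g_x|,|g|/|g_x|)$ has density
$4r/[\pi^2(1+r^2)(1+u^2r^2)]$. Integrating over $r$ with \eqref{eq:rational},
we obtain
\begin{align}
\pi\,\E\Big[\frac{|g_x|}{1+g_x^2}K_x(|g_x|)\Big]
&=\int_0^\infty P_x(u)\frac{\dd u}{(1+u)^2},\label{eq:mix1}\\
\frac\pi2\,\E\big[|g_x|\big(\I-K_x(|g_x|)\big)\big]
&=\int_0^\infty(\I-P_x(u))\frac{\dd u}{u(1+u)}.\label{eq:mix2}
\end{align}
Equations \eqref{eq:CL} and \eqref{eq:mix1} prove \eqref{eq:cake1}.

Next, apply \eqref{eq:CL} to $(A_x,sB_x)$ for $s\in(0,1]$. Since
$\Dlog[C](C)=\I$, this gives
\[
\frac{\mathrm d}{\mathrm ds}\log(A_x+sB_x)
=\int_0^\infty(\I-P_x(u))\frac{\dd u}{(s+u)^2}.
\]
If $A_x>0$, integration over $s$ identifies the right side of \eqref{eq:mix2}
with $\log S-\log A_x$. This is \eqref{eq:cake2}. For singular $A_x$, we trace
against $A_x$ before integrating. By operator monotonicity,
$\Tr[A_x\log(A_x+sB_x)]$ lies between $\Tr[A_x\log A_x]$ and
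$\Tr[A_x\log(A_x+s\|B_x\|\I)]$, so it tends to the former as $s\to0$. In all
cases, therefore,
\begin{equation}\label{eq:onevsrest}
H(\bA)=\sum_x\int_0^\infty\Tr[A_x(\I-P_x(u))]\frac{\dd u}{u(1+u)}
=\frac\pi2\sum_x\E\Big[|g_x|\Tr\big[A_x(\I-K_x(|g_x|))\big]\Big].
\end{equation}
Finally,
$\sum_x|g_x|\Tr A_x-\|G\|_1=\sum_x|g_x|\Tr[A_x(\I-\sgn(g_x)\sgn G)]$, and each
term is nonnegative. Conditioning the $x$-th term on $g_x$ and using
\eqref{eq:K} proves \eqref{eq:cake3}.
\end{proof}

We now build a decoder from $\sgn G$. Given magnitudes $r_x=|g_x|$, average
over independent uniform signs $\epsilon_x$ and set
\begin{equation}\label{eq:decoder}
L_x=\E_\epsilon\Big[\epsilon_x\sgn\Big(\sum_y\epsilon_yr_yA_y\Big)\Big],
\qquad\Lambda_x=L_x^2.
\end{equation}
Expanding $\E_\epsilon(\sgn G-\sum_x\epsilon_xL_x)^2\ge0$ shows that
$\sum_x\Lambda_x\le\I$. The analysis involves the square of an average of
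Holevo--Helstrom projections. The next inequality shows that these projections
do at least as well as nested ones.

\begin{prop}[Nesting inequality]\label{prop:nested}
Let $A,B\ge0$ and $0<u<v$. Put $P=\{A>uB\}$ and $Q=\{A>vB\}$. Then
\[
\Tr[A(P-Q)^2]\le\Tr[A(P-Q)].
\]
In particular, $\Tr[AP]\ge\Tr[AQ]$ and
$\operatorname{Re}\Tr[APQ]\ge\Tr[AQ]$.
\end{prop}
\begin{proof}
Let $X=A-uB$, $Y=A-vB$ and $D=P-Q$. We use a standard identity for spectral
projections. Since $X_+P=X_+$ and $X_-P=0$,
\[
\Tr[XD]=\Tr[X_+(\I-Q)]+\Tr[X_-Q]=\Tr[|X|D^2].
\]
Likewise, $-\Tr[YD]=\Tr[|Y|D^2]$. Now $(v-u)A=vX-uY\le v|X|+u|Y|$, so
\[
(v-u)\Tr[AD]=\Tr\big[(v|X|+u|Y|)D^2\big]\ge(v-u)\Tr[AD^2].
\]
The last two claims follow from $D^2\ge0$ and $D^2=P+Q-PQ-QP$.
\end{proof}

\begin{theo}[Minimum error under half-Cauchy weights]\label{theo:cauchy}
Let $c_x=\frac\pi2|g_x|$. Every family $\bA$ satisfies
\[
H(\bA)\le\E\Err(c\bA)\le\min\big\{2H(\bA),\ H(\bA)+\kappa\Tr S\big\}.
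\]
The decoder \eqref{eq:decoder} achieves the upper bound.
\end{theo}
\begin{proof}
For the lower bound, fix $c$ and an optimal measurement $\Lambda^\star$ for
$c\bA$. The operator $\sum_y\epsilon_y\Lambda_y^\star$ is a contraction. Hence
\[
\E_\epsilon\Big\|\sum_x\epsilon_xc_xA_x\Big\|_1
\ge\E_\epsilon\Tr\Big[\sum_x\epsilon_xc_xA_x\sum_y\epsilon_y\Lambda^\star_y\Big]
=\Suc(c\bA).
\]
Subtract both sides from $\sum_xc_x\Tr A_x$, average over $c$, and apply
\eqref{eq:cake3}.

For the upper bounds, \eqref{eq:K} gives $\E[L_x\mid r_x]=K_x(r_x)$. Thus
$\E[L_x^2\mid r_x]\ge K_x(r_x)^2$, and
\begin{equation}\label{eq:Ksquare}
\E\Err(c\bA)\le\sum_x\E\Big[c_x\Tr\big[A_x(\I-K_x(r_x)^2)\big]\Big].
\end{equation}
The inequality $\I-K^2\le2(\I-K)$ and \eqref{eq:onevsrest} give the bound
$2H(\bA)$.

For the additive bound, put $e_x(u)=\Tr[A_x(\I-P_x(u))]$, $Z_1=|g|$ and
$Z_2=\max\{|g|,|g'|\}$. By Proposition~\ref{prop:nested}, the function $e_x$ is
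nondecreasing, and
\[
\Tr[A_xK_x(r)^2]
=\E\operatorname{Re}\Tr\big[A_xP_x(|g|/r)P_x(|g'|/r)\big]
\ge\E\Tr[A_xP_x(Z_2/r)].
\]
Compare \eqref{eq:Ksquare} with \eqref{eq:onevsrest}, and insert the density of
$r_x$. This yields
\[
\E\Err(c\bA)-H(\bA)
\le\sum_x\E\int_0^\infty\big[e_x(Z_2/r)-e_x(Z_1/r)\big]\frac{r\dd r}{1+r^2}.
\]
The bracket is nonnegative, and $r/(1+r^2)\le1/r$. Since $e_x$ is monotone with
values in $[0,\Tr A_x]$, Frullani's formula bounds the integral by
$\log(Z_2/Z_1)\Tr A_x$. By \eqref{eq:kappa}, $\E\log(Z_2/Z_1)=\kappa$.
\end{proof}

\section{The Quantum Gumbel-Max Theorem}\label{sec:gumbel}

We first prove the two-sided estimate. Section~\ref{sec:sharp} shows that one
of its constants is optimal. Section~\ref{sec:other} gives a deviation in the
opposite direction.

\begin{defn}[Guessing with Fr\'echet rewards]
Let $\rho_{\X\B}$ be a classical-quantum state, and put
$A_x=p_\X(x)\rho_\B^x$.
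\begin{enumerate}[1.]
\item Alice draws $x\sim p_\X$ and gives one copy of $\rho^x_\B$ to Bob.
\item Fr\'echet weights $(w_y)_{y\in\X}$, independent of $x$, are announced.
\item Bob measures and guesses. He receives $w_x$ if his guess is correct.
\end{enumerate}
His expected gain over guessing without $\B$ is
\begin{equation}\label{eq:V}
V(\X:\B)_\rho:=\E\Big[\Suc(w\bA)-\max_xw_xp_\X(x)\Big]=H(\X)-\E\Err(w\bA).
\end{equation}
The last equality follows from \eqref{eq:gumbel2}.
\end{defn}

\begin{theo}\label{theo:gumbel}
Every classical-quantum state with finite alphabet and finite-dimensional $\B$
satisfies
\begin{equation}\label{eq:main}
I(\X:\B)_\rho-(\kappa-\delta)\;\le\;V(\X:\B)_\rho\;\le\;I(\X:\B)_\rho+\delta,
\end{equation}
where $\kappa-\delta<0.727$. If the states commute, or if $|\X|=2$, then
$V(\X:\B)_\rho=I(\X:\B)_\rho$.
\end{theo}

\begin{remark}[Measuring before the announcement]
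Suppose Bob must measure before he learns the weights, a restriction of the
kind studied in \cite{BWW08}. By \eqref{eq:gumbel2}, his best gain is then
exactly the accessible information. The gap between the Holevo and accessible
informations is therefore the value of postponing the measurement, to within
$0.727$ nats.
\end{remark}

\begin{proof}
The commuting case is \eqref{eq:gumbel2}. For $|\X|=2$, the error on hypothesis
$1$ is almost surely $w_1\Tr[A_1(\I-P_1(w_2/w_1))]$. A direct calculation gives
$\E[w_1;\,w_2/w_1\in\mathrm du]=\mathrm du/(u(1+u))$. The same holds for
hypothesis $2$, so the claim is \eqref{eq:onevsrest}.

In general, we split each hypothesis into $N$ equal parts. The family
$(A_x/N)_{x\in\X,\,j\le N}$ has entropy $H(\bA)+\log N$. Give it independent
half-Cauchy weights $c_{x,j}$, and put
\[
\mu_x=\frac1N\max_jc_{x,j},\qquad\nu_x=\frac1N\sum_jc_{x,j}-\mu_x.
\]
It is optimal to guess only the heaviest part of each hypothesis. The minimum
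error of the weighted split family is therefore
$\Err(\mu\bA)+\sum_xp_\X(x)\nu_x$. Theorem~\ref{theo:cauchy} gives
\begin{equation}\label{eq:split}
0\le\E\Err(\mu\bA)+\E\nu_x-\log N-H(\bA)\le\kappa.
\end{equation}

Let $q(t)=\frac2\pi\arctan\frac{\pi}{2t}$ and $q_0(t)=1-\mathrm e^{-1/t}$ be
the tails of the half-Cauchy and Fr\'echet weights. The distribution function
of $\mu_x$ is $F_N(s)=(1-q(Ns))^N$. It converges pointwise to
$\mathrm e^{-1/s}$. Since $q(t)-q_0(t)=O(t^{-2})$, we also have
$|F_N(s)-\mathrm e^{-1/s}|\le N|q(Ns)-q_0(Ns)|=O(N^{-1}s^{-2})$ for $s\ge1$.
Hence
\begin{equation}\label{eq:W1}
\int_0^\infty|F_N(s)-\mathrm e^{-1/s}|\dd s\longrightarrow0.
\end{equation}
The quantile coupling thus has $\E|\mu_x-w_x|\to0$. Moreover,
$|\Err(\mu\bA)-\Err(w\bA)|\le\sum_xp_\X(x)|\mu_x-w_x|$. It follows that
$\E\Err(\mu\bA)\to\E\Err(w\bA)$.

Next, $\E\nu_x=\int_0^\infty[q(t)-N^{-1}(1-F_N(t/N))]\dd t$. With Fr\'echet
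weights in place of the $c_{x,j}$, this expression equals $\log N$ by
\eqref{eq:gumbel2}. Subtracting, and using \eqref{eq:W1} and
\eqref{eq:tails},
\[
\E\nu_x-\log N=\int_0^\infty(q-q_0)\dd t
+\int_0^\infty\big(F_N(s)-\mathrm e^{-1/s}\big)\dd s\longrightarrow\delta.
\]
Letting $N\to\infty$ in \eqref{eq:split} gives
$-\delta\le\E\Err(w\bA)-H(\bA)\le\kappa-\delta$. By \eqref{eq:V}, this is
\eqref{eq:main}.
\end{proof}

\subsection{Optimality of the Constant}\label{sec:sharp}

The constant $\delta$ arose from comparing two scalar laws. It is nevertheless
the exact worst case. The extremal states live on a deep tree, and each state
places a small amplitude on every one of its ancestors.

\begin{theo}\label{theo:sharp}
The supremum of $V(\X:\B)_\rho-I(\X:\B)_\rho$ over finite ensembles of pure
states, in all finite dimensions, equals $\gamma-\log\frac\pi2$.
\end{theo}
\begin{proof}
Call the supremum $\Delta$. Theorem~\ref{theo:gumbel} gives
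$0\le\Delta\le\delta$. Fix $\eta\in(0,1)$ and integers $N>K\ge1$.

\medskip\noindent\textbf{Step 1: Adding a root.}
Let $\{p(x),\psi_x\}$ be an ensemble of unit vectors in $\mathcal H$, with gain
$V$ and Holevo information $\chi$. On
$\mathbb Cf\oplus(\mathbb C^N\otimes\mathcal H)$, with $f$ a unit vector,
consider the states
\[
\phi_{i,x}=\sqrt\eta\,f+\sqrt{1-\eta}\,|i\rangle\otimes\psi_x,
\qquad 0\le i<N,
\]
with probabilities $p(x)/N$. Denote their gain and Holevo information by $V'$
and $\chi'$. Pinching the average state onto the two summands does not decrease
its entropy. With $h$ the binary entropy, this gives
\begin{equation}\label{eq:chi}
\chi'\le h(\eta)+(1-\eta)(\chi+\log N).
\end{equation}

\medskip\noindent\textbf{Step 2: A measurement.}
For each block $i$, put
\[
z_i=\max_xw_{i,x}p(x),\qquad
D_i=\Suc\big((w_{i,x}p(x)\ketbra{\psi_x})_x\big)-z_i.
\]
The $z_i$ are independent Fr\'echet weights. The $D_i\ge0$ are independent and
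identically distributed with mean $V$. Relabel the blocks so that
$z_0>z_1>\cdots$. For $k\le K$, let $x_k$ attain $z_k$. Write
$e_k=|k\rangle\otimes\psi_{x_k}$ and $\phi_k=\phi_{k,x_k}$.

The unit vector $f'=\sqrt{1-\eta}\,f-\sqrt\eta\,e_0$ is orthogonal to $\phi_0$.
For $1\le k\le K$, the component of $\phi_k$ in
$\mathcal K=\operatorname{span}(f',e_1,\dots,e_K)$ is $\sqrt{1-\eta}\,v_k$,
where $v_k=e_k+\sqrt\eta f'$. For $z=(z_1,\dots,z_K)$, let $T(z)$ be the matrix
with columns $z_kv_k$, and put
\[
J(z)=2\Big(\|T(z)\|_1-\sum_{k=1}^Kz_k\Big).
\]
The polar decomposition of $T(z)$ provides orthonormal vectors
$b_1,\dots,b_K\in\mathcal K$ with
$\sum_kz_k\operatorname{Re}\langle b_k|v_k\rangle=\|T(z)\|_1$. This is Holevo's
quadratically weighted measurement; see \cite{Tys09}. From
$|y|^2\ge2\operatorname{Re}y-1$, we get
\[
\sum_{k=1}^Kz_k|\langle b_k|\phi_k\rangle|^2
\ge(1-\eta)\Big(\sum_{k=1}^Kz_k+J(z)\Big).
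\]
Bob guesses $(0,x_0)$ on $\phi_0$ and $(k,x_k)$ on $b_k$. On each block $i>K$,
he uses the optimal measurement for that block. These operators have mutually
orthogonal supports, so together they form a valid strategy. Therefore
\begin{equation}\label{eq:strategy}
NV'\ge(1-\eta)\,\E\Big[\sum_{k\ge1}z_k+\sum_iD_i-(K+1)\max_iD_i+J(z)\Big].
\end{equation}

\medskip\noindent\textbf{Step 3: Many blocks.}
By \eqref{eq:gumbel2}, $\E\sum_{k\ge1}z_k=N\log N$. Integrability of $D_i$
gives $\E\max_iD_i=o(N)$. By R\'enyi's representation of exponential order
statistics, $N/z_k$ has the law of $\sum_{j=0}^k\frac{N}{N-j}E_j$. Hence
$\E z_k/N\to1/k$ for $1\le k\le K$. The function $J$ is convex, continuous and
positively homogeneous. Jensen's inequality thus gives
\[
\liminf_{N\to\infty}\frac1N\E J(z)\ge J_K:=J\big(1,\tfrac12,\dots,\tfrac1K\big).
\]
Combining \eqref{eq:chi} and \eqref{eq:strategy} yields
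$\Delta\ge(1-\eta)(V-\chi+J_K)-h(\eta)$. Taking the supremum over the initial
ensemble,
\begin{equation}\label{eq:fixed}
\eta\Delta\ge(1-\eta)J_K-h(\eta).
\end{equation}

\medskip\noindent\textbf{Step 4: Small amplitude.}
We have $T(z)^\dagger T(z)=\operatorname{diag}(z)^2+\eta zz^{\mathsf T}$. Use
$\Tr\sqrt C=\frac1\pi\int_0^\infty\log\det(\I+C/t^2)\dd t$ and the determinant
formula for a rank-one perturbation. By monotone convergence,
\[
J_\infty:=\lim_{K\to\infty}J_K=\frac2\pi\int_0^\infty\log(1+\eta\,\xi(t))\dd t,
\qquad\xi(t)=\sum_{k\ge1}\frac1{1+k^2t^2}.
\]
Fix $a>0$ and let $\eta\to0$. Comparison with an integral gives
$\xi(t)\ge\frac\pi{2t}-1$, so $1+\eta\xi(t)\ge(1-\eta)(1+\frac{\pi\eta}{2t})$.
The contribution of $(0,a)$ to $J_\infty$ is therefore at least
\[
\eta\Big(1+\log\frac{2a}{\pi\eta}-\frac{2a}\pi\Big)+o(\eta).
\]
By dominated convergence, the contribution of $(a,\infty)$ is
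$\eta\,\Sigma(a)+o(\eta)$, where
$\Sigma(a)=\frac2\pi\sum_{k\ge1}\frac1k\arctan\frac1{ka}$. Insert these two
estimates and $h(\eta)=\eta(1-\log\eta)+o(\eta)$ into \eqref{eq:fixed}. We find
\[
\Delta\ge\Sigma(a)+\log a-\log\frac\pi2-\frac{2a}\pi.
\]
As $a\to0$, the right side tends to $\delta$ by \eqref{eq:Sigma}.
\end{proof}

\subsection{Deviation in the Other Direction}\label{sec:other}

\begin{prop}\label{prop:other}
For all sufficiently small $\eta>0$, the qubit ensemble proportional to
$\bA=(\ketbra0,\ketbra1,\eta\ketbra+)$ has $V(\X:\B)_\rho<I(\X:\B)_\rho$.
\end{prop}
\begin{proof}
By homogeneity, it suffices to show that $\E\Err(w\bA)>H(\bA)$. Write
$w_3A_3=\ketbra+/T$, where $T$ is exponential with rate $\eta$. For $Y>0$, put
\[
\lambda_Y=\Tr(w_3A_3-Y)_+,\qquad m_Y(t)=\langle+|(Y+t\I)^{-1}|+\rangle.
\]
For $t\ge0$, we have $\lambda_Y>t$ if and only if $T<m_Y(t)$.

Take $Y=\operatorname{diag}(w_1,w_2)$ and $Y_0=w_1\I$. The operator
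$Y'=Y+(w_3A_3-Y)_+$ is dual feasible for $w\bA$. Let
$s=\Tr Y'-\Suc(w\bA)\ge0$, so that $\Err(w\bA)=1/T-\lambda_Y+s$. The commuting
case gives $H(\bA)=H(\I,A_3)=\E[1/T-\lambda_{Y_0}]$. Both $1/T-\lambda_Y$ and
$1/T-\lambda_{Y_0}$ lie between $0$ and the integrable variable
$\min\{w_1+w_2,1/T\}$. Since $\E m_Y(t)=\E m_{Y_0}(t)$,
\[
\E[\lambda_Y-\lambda_{Y_0}]
=\int_0^\infty\E\big[\mathrm e^{-\eta m_{Y_0}(t)}-\mathrm e^{-\eta m_Y(t)}\big]\dd t
\le\frac{\eta^2}2\int_0^\infty\E\,(w_1+t)^{-2}\dd t=\frac{\eta^2}2.
\]
Hence $\E\Err(w\bA)-H(\bA)\ge\E s-\eta^2/2$.

If $\lambda_Y>0$, the range of $Y'-Y$ is spanned by
$(Y+\lambda_Y\I)^{-1}|+\rangle$, whose two coordinates are nonzero. Then
$Y'-w_1A_1$ and $Y'-w_2A_2$ are invertible. If also $s=0$, the optimality
conditions force $\Lambda_3=\I$ and $Y'=w_3A_3$, contradicting $Y'>0$. Thus
$s>0$ whenever $\lambda_Y>0$. As a function of $(w_1,w_2,T)$, the slack $s$
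does not depend on $\eta$. Since $T$ has density $\eta\mathrm e^{-\eta T}$, we
get $\E s\ge c\eta$ for some $c>0$ and all $\eta\le1$.
\end{proof}

\section{Classical-Quantum Channel Coding With an Unbounded Message Set}
\label{sec:coding}

\begin{defn}[Harmonic throughput]
Let $x\mapsto\rho_\B^x$ be a classical-quantum channel, used once.
\begin{enumerate}[1.]
\item Alice encodes each message $k\in\mathbb N$ into a letter $x_k$.
\item Bob applies one measurement $\{\Lambda_k\}_{k\in\mathbb N}$. He is given
no bound on $k$.
\end{enumerate}
Let $P_k=\Tr[\rho_\B^{x_k}\Lambda_k]$. The \emph{harmonic throughput} of the
code is $\sum_kP_k/k$. We write $\Gamma(\X:\B)_p$ for its expectation under
optimal decoding, when the codewords are i.i.d.\ with law $p_\X$.
\end{defn}

A code that decodes exactly the first $M$ messages has throughput
$\log M+O(1)$. The throughput thus counts nats.

\begin{theo}\label{theo:coding}
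For every classical-quantum channel with finite input alphabet and
finite-dimensional output, and every input distribution $p_\X$,
\[
I(\X:\B)_\rho-1.727\le\Gamma(\X:\B)_p\le I(\X:\B)_\rho+2.
\]
In particular, some deterministic code has throughput at least $C-1.727$, where
$C$ is the capacity of the channel.
\end{theo}

\begin{remark}
The bound of \cite{Che23}, applied to the first $M$ messages with priors
proportional to $1/k$, replaces the competing states by about
$(\log M)\rho_\B$. This costs a term $\log\log M$, which is of order $\log n$
for $n$ channel uses. The loss in Theorem~\ref{theo:coding} stays bounded for
every $n$.
\end{remark}

\begin{proof}
Let $T_1<T_2<\cdots$ be a unit-rate Poisson process with i.i.d.\ marks
$X_k\sim p_\X$. The first arrival times of the different letters are
independent exponentials with rates $p_\X(x)$. Their reciprocals therefore have
the joint law of $(w_xp_\X(x))_x$. Later copies of a letter are never worth
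guessing, so
\begin{equation}\label{eq:poisson}
V(\X:\B)_\rho=\E\Big[\Suc\big((\rho_\B^{X_k}/T_k)_{k\ge1}\big)-1/T_1\Big].
\end{equation}
The first hypothesis contributes at most $1/T_1$. Drop it, and replace each
weight $1/T_{k+1}$ by $1/k$. This gives
\[
V(\X:\B)_\rho\le\Gamma(\X:\B)_p+\sum_{k\ge1}\E\Big(\frac1{T_{k+1}}-\frac1k\Big)_+ .
\]
The $k$-th term equals
$\frac1k(\Pr[T_k<k]-\Pr[T_{k+1}<k])=k^{k-1}\mathrm e^{-k}/k!$. These are the
probabilities of the critical Borel distribution, and they sum to one.
Theorem~\ref{theo:gumbel} now gives the lower bound.

For the upper bound, we use Frenkel's formula in the form of Hirche and
Tomamichel \cite{Fre23,HT24}. For states $\rho$ and $\sigma$,
\begin{equation}\label{eq:Frenkel}
D(\rho\Vert\sigma)=\int_1^\infty\Big(\frac{\Tr(\rho-u\sigma)_+}{u}
+\frac{\Tr(\sigma-u\rho)_+}{u^2}\Big)\dd u.
\end{equation}
The function $u\mapsto\Tr(\rho/u-\sigma)_+$ is nonincreasing. Hence
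$\sum_{k\ge2}\Tr(\rho/k-\sigma)_+\le D(\rho\Vert\sigma)$. Every decoder
satisfies
\[
\sum_k\frac{P_k}k\le P_1+\sum_{k\ge2}\Tr[\rho_\B\Lambda_k]
+\sum_{k\ge2}\Tr\big(\rho_\B^{X_k}/k-\rho_\B\big)_+ .
\]
The first two terms are at most one each. The expectation of the last is at
most $I(\X:\B)_\rho$.
\end{proof}

\begin{remark}
Applied to \eqref{eq:poisson}, the same converse argument and
\eqref{eq:Frenkel} give only $V(\X:\B)_\rho\le I(\X:\B)_\rho+\gamma$. The
multi-hypothesis layer cake theorem supplies the missing $\log\frac\pi2$.
\end{remark}

\subsection{Entanglement Assistance}

\begin{coro}
Let $\mathcal N$ be a finite-dimensional quantum channel with
entanglement-assisted capacity $C_{\mathrm E}$. One use of $\mathcal N$,
assisted by a finite-dimensional entangled state, supports a code with harmonic
throughput at least $C_{\mathrm E}-1.73$.
\end{coro}
\begin{proof}
Choose $\theta_{\R\mathsf A}$ such that $\rho_{\R\B}=\mathcal N(\theta)$ has
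$I(\R:\B)_\rho=C_{\mathrm E}$ \cite{BSST02}. As in position-based coding
\cite{AJW19}, the parties share $N$ copies of $\theta$, and Alice sends her
half of copy $j$. This defines a classical-quantum channel $j\mapsto\rho^j$.
Put $\tau=\theta_\R^{\otimes N}\otimes\rho_\B$. Then
$D(\rho^j\Vert\tau)=C_{\mathrm E}$ for every $j$. The Holevo information for
uniform $j$ is therefore $C_{\mathrm E}-D(\frac1N\sum_j\rho^j\Vert\tau)$. The
convex-split lemma \cite{ADJ17} bounds the last divergence by
$\log(1+\lambda/N)$ whenever
$\rho_{\R\B}\le\lambda\,\theta_\R\otimes\rho_\B$. Take $N$ large and apply
Theorem~\ref{theo:coding}.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The extremal decomposition of the integral PGM is the two-hypothesis case of a
quantum Gumbel-max trick. With more hypotheses, the decomposition fails, but
two statements remain. Cauchy weights and a binary decision give the integral
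PGM and the conditional entropy exactly. Fr\'echet weights and a full guess
give the entropy up to additive constants that depend neither on the dimension
nor on the number of hypotheses.

A quantum guesser can exceed the Holevo information by any amount below
$\gamma-\log\frac\pi2$, and by no more than that constant. We have not
determined the largest possible shortfall. By Proposition~\ref{prop:other} and
Theorem~\ref{theo:gumbel}, it is positive and smaller than $0.727$ nats.

\appendix
\section{Cauchy Averaging of Operators}\label{app:cauchy}

The following lemma is Lloyd's argument \cite{Llo69}, stated for arbitrary
positive perturbations. For a single perturbation, Gesztesy and Makarov
\cite{GM00} related Cauchy averages of spectral projections to the operator
logarithm.

\begin{lemm}\label{lemm:Lloyd}
Let $X$ be self-adjoint, let $B_1,\dots,B_n\ge0$, and let $g,g_1,\dots,g_n$ be
independent standard Cauchy variables. For every bounded Borel function $f$,
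\[
\E f\Big(X+\sum_jg_jB_j\Big)=\E f\Big(X+g\sum_jB_j\Big).
\]
\end{lemm}
\begin{proof}
Fix $z$ with $\operatorname{Im}z<0$. If $\operatorname{Im}t_j\ge0$ for all $j$,
the operator $X+\sum_jt_jB_j-z\I$ has imaginary part at least
$|\operatorname{Im}z|\I$. Its inverse is therefore bounded by
$1/|\operatorname{Im}z|$. In each $t_j$, the inverse is holomorphic on the
upper half-plane and continuous up to the real axis. The standard Cauchy
density is the Poisson kernel at $\mathrm i$. Averaging one variable at a time
gives
\[
\E\Big(X+\sum_jg_jB_j-z\I\Big)^{-1}
=\Big(X+\mathrm i\sum_jB_j-z\I\Big)^{-1}
=\E\Big(X+g\sum_jB_j-z\I\Big)^{-1}.
\]
For each fixed vector, the two averaged spectral measures thus have the same
Stieltjes transform. They are therefore equal.
\end{proof}

\section{Scalar Integrals}\label{app:scalar}

\noindent(i) For $b,u>0$, partial fractions give
$\int_0^\infty\frac{r^2\dd r}{(b^2+r^2)(1+u^2r^2)}=\frac\pi{2u(1+bu)}$. The
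value and the derivative at $b=1$ yield
\begin{equation}\label{eq:rational}
\int_0^\infty\!\frac{r^2\dd r}{(1+r^2)(1+u^2r^2)}=\frac\pi{2u(1+u)},\qquad
\int_0^\infty\!\frac{r^2\dd r}{(1+r^2)^2(1+u^2r^2)}=\frac\pi{4(1+u)^2}.
\end{equation}

\noindent(ii) For $a>0$ and $L\to\infty$, integration by parts gives
\begin{equation}\label{eq:tails}
\begin{aligned}
\int_0^L(1-\mathrm e^{-a/t})\dd t&=a\Big(\log\frac La+1-\gamma\Big)+o(1),\\
\int_0^L\frac2\pi\arctan\frac\pi{2t}\dd t&=\log L+1-\log\frac\pi2+o(1).
\end{aligned}
\end{equation}
The first line also proves \eqref{eq:gumbel2}, because
$\Pr[\max_xw_xa_x>t]=1-\mathrm e^{-a/t}$.

\medskip
\noindent(iii) Let $F(y)=\frac2\pi\arctan y$ be the distribution function of
$|g|$. Then $\Pr[Z_1\le y<Z_2]=F(y)(1-F(y))$. Substituting $y=\tan(\varphi/2)$,
\begin{equation}\label{eq:kappa}
\E\log\frac{Z_2}{Z_1}=\int_0^\infty F(y)(1-F(y))\frac{\dd y}y
=\frac1{\pi^2}\int_0^\pi\frac{\varphi(\pi-\varphi)}{\sin\varphi}\dd\varphi
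=\frac{7\zeta(3)}{\pi^2}.
\end{equation}
The last step uses
$\varphi(\pi-\varphi)=\frac8\pi\sum_{k\text{ odd}}k^{-3}\sin k\varphi$ and
$\int_0^\pi\frac{\sin k\varphi}{\sin\varphi}\dd\varphi=\pi$ for odd $k$.

\medskip
\noindent(iv) The difference $\Sigma(a)-\sum_{k\le1/a}1/k$ is a Riemann sum of
mesh $a$ for the function $y\mapsto(F(1/y)-1_{y\le1})/y$. This function is
bounded, piecewise continuous and $O(y^{-2})$ at infinity. Its integral
vanishes, because $F(y)+F(1/y)=1$. Hence
\begin{equation}\label{eq:Sigma}
\lim_{a\to0}\big(\Sigma(a)+\log a\big)=\gamma.
\end{equation}

\begin{thebibliography}{99}

\bibitem{Yel77} J.~I. Yellott, ``The relationship between Luce's choice axiom,
Thurstone's theory of comparative judgment, and the double exponential
distribution,'' \emph{J. Math. Psych.} 15, 109--144 (1977).

\bibitem{LE18} C.~T. Li and A.~El Gamal, ``Strong functional representation
lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory} 64,
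6967--6978 (2018).

\bibitem{LA21} C.~T. Li and V.~Anantharam, ``A unified framework for one-shot
achievability via the Poisson matching lemma,'' \emph{IEEE Trans. Inf. Theory}
67, 2624--2651 (2021).

\bibitem{BT24} S.~Beigi and M.~Tomamichel, ``Lower bounds on error exponents
via a new quantum decoder,'' \emph{IEEE Trans. Inf. Theory} 70, 7882--7891
(2024).

\bibitem{CL25} H.-C. Cheng and P.-C. Liu, ``Error exponents for quantum packing
problems via an operator layer cake theorem,'' arXiv:2507.06232.

\bibitem{Fre23} P.~E. Frenkel, ``Integral formula for quantum relative entropy
implies data processing inequality,'' \emph{Quantum} 7, 1102 (2023).

\bibitem{HT24} C.~Hirche and M.~Tomamichel, ``Quantum R\'enyi and
$f$-divergences from integral representations,'' \emph{Commun. Math. Phys.}
405, 208 (2024).

\bibitem{CGLL25} H.-C. Cheng, G.~Gour, L.~Lami, and P.-C. Liu, ``The operator
layer cake theorem is equivalent to Frenkel's integral formula,''
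arXiv:2512.04345.

\bibitem{LHC25} P.-C. Liu, C.~Hirche, and H.-C. Cheng, ``Layer cake
representations for quantum divergences,'' arXiv:2507.07065.

\bibitem{YG26} G.~Yoeli and G.~Gour, ``A half-page proof of Frenkel's integral
formula,'' arXiv:2612.06196.

\bibitem{KRS09} R.~K\"onig, R.~Renner, and C.~Schaffner, ``The operational
meaning of min- and max-entropy,'' \emph{IEEE Trans. Inf. Theory} 55,
4337--4347 (2009).

\bibitem{Che23} H.-C. Cheng, ``Simple and tighter derivation of achievability
for classical communication over quantum channels,'' \emph{PRX Quantum} 4,
040330 (2023).

\bibitem{CL26} H.-C. Cheng and P.-C. Liu, ``Multiple quantum hypothesis
testing: One-shot pairwise bounds and sharp asymptotics,'' arXiv:2606.06246.

\bibitem{LL26} K.-Y. Lee and L.~Lami, ``Sharp pairwise reduction for quantum
hypothesis testing,'' arXiv:2609.28440.

\bibitem{Llo69} P.~Lloyd, ``Exactly solvable model of electronic states in a
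three-dimensional disordered Hamiltonian: non-existence of localized states,''
\emph{J. Phys. C} 2, 1717--1725 (1969).

\bibitem{AC02} M.~Adcock and R.~Cleve, ``A quantum Goldreich--Levin theorem
with cryptographic applications,'' in \emph{Proc. STACS 2002}, 323--334.

\bibitem{YKL75} H.~Yuen, R.~Kennedy, and M.~Lax, ``Optimum testing of multiple
hypotheses in quantum detection theory,'' \emph{IEEE Trans. Inf. Theory} 21,
125--134 (1975).

\bibitem{BWW08} M.~A. Ballester, S.~Wehner, and A.~Winter, ``State
discrimination with post-measurement information,'' \emph{IEEE Trans. Inf.
Theory} 54, 4183--4198 (2008).

\bibitem{Tys09} J.~Tyson, ``Two-sided estimates of minimum-error
distinguishability of mixed quantum states via generalized Holevo--Curlander
bounds,'' arXiv:0907.2094.

\bibitem{BSST02} C.~H. Bennett, P.~W. Shor, J.~A. Smolin, and A.~V. Thapliyal,
``Entanglement-assisted capacity of a quantum channel and the reverse Shannon
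theorem,'' \emph{IEEE Trans. Inf. Theory} 48, 2637--2655 (2002).

\bibitem{AJW19} A.~Anshu, R.~Jain, and N.~A. Warsi, ``Building blocks for
communication over noisy quantum networks,'' \emph{IEEE Trans. Inf. Theory} 65,
1287--1306 (2019).

\bibitem{ADJ17} A.~Anshu, V.~K. Devabathini, and R.~Jain, ``Quantum
communication using coherent rejection sampling,'' \emph{Phys. Rev. Lett.} 119,
120506 (2017).

\bibitem{GM00} F.~Gesztesy and K.~A. Makarov, ``The $\Xi$ operator and its
relation to Krein's spectral shift function,'' \emph{J. Anal. Math.} 81,
139--183 (2000).

\end{thebibliography}

\end{document}
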